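# SHARP CONDITIONS FOR EXISTENCE OF MONOTONE WEIGHTED KERNEL ESTIMATORS OF HAZARD RATE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A kernel estimator of hazard rate can be made monotone on a compact interval by reweighting the data, provided suitable weights exist. For sample size $n$, bandwidth $h\to0$ and a density bounded away from zero near the interval, Hall, Huang, Gifford and Gijbels bounded the probability of nonexistence by $O\{h^{-1}\exp(-Bnh^3)\}$. We show that, for compactly supported Lipschitz kernels with Riemann integrable derivative, $nh^3$ can be replaced by $nh$, and that this order is best possible. We then treat Hölder continuous densities and a class of unimodal kernels on $[-1,1]$ that includes the Epanechnikov, biweight and triweight. Here we obtain the limit law of the probability of existence. In both directions of monotonicity it passes from 0 to 1 at $h=(\log n)/(mn)$, where $m$ is the minimum of the density on the interval. When $nh/\log n\to\infty$, the decreasing constraint fails with probability $\exp[-\{m+o(1)\}nh]$. For the Epanechnikov and biweight kernels the exponent for the increasing constraint undergoes a second transition, which we locate to within a logarithmic factor.

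KEYWORDS. Bandwidth, biased bootstrap, decreasing hazard rate, increasing hazard rate, large deviations, maximal spacing, tilting.

SHORT TITLE. Existence of monotone hazard estimators.

## 1. INTRODUCTION

A lifetime distribution is often believed to have a monotone hazard rate, and one would like a smooth estimator with the same property. Hall, Huang, Gifford and Gijbels (2001), henceforth HHGG, obtained one by applying the biased bootstrap of Hall and Presnell (1999). They attach weights to the data in a kernel estimator, and move the weights as little as possible from uniformity while imposing monotonicity. The method is available only if some choice of weights satisfies the constraint. Theorem 4.1 of HHGG asserts that this is so, in either direction and whatever the true hazard rate, with probability $1-O\{h^{-1}\exp(-Bnh^3)\}$ for an unspecified $B>0$, provided $nh^3\to\infty$. We know of no later sharpening of that theorem.

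Other routes to a smooth monotone estimator avoid the question of existence. Groeneboom and Jongbloed (2011) and Lopuhaä and Musta (2015) smooth an isotonic estimator, and Hall and Van Keilegom (2005) enlarge the bandwidth until the estimated hazard rate increases. Reweighting has been used for unimodal density estimation by Hall and Huang (2002). The closest results to ours concern regression. Hall and Huang (2001) gave a deterministic sufficient condition for the existence of monotonising weights, which Du, Parmeter and Racine (2013) extended to other constraints. We borrow from Hall and Huang (2001) the device of letting the weights change rapidly from one datum to the next.

Here we give necessary conditions as well as sufficient ones. Under essentially the assumptions of HHGG, we show that the relevant quantity is $nh$ and not $nh^3$. For standard unimodal kernels and smooth densities we find the exact threshold, the limit law at the threshold, and the best constant $B$ that serves for both directions.

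For such kernels the decreasing constraint reduces to a statement about the largest spacing between data. Large spacings are well understood; see Weiss (1959), Deheuvels (1984) and Barbour, Holst and Janson (1992). The increasing constraint is harder, because it is not convex in the weights and can sometimes be met across a spacing longer than $h$. Our main tool is a deterministic inequality: an increasing hazard rate built from finitely many kernels cannot remain nearly constant. It implies that, at the threshold, the two constraints fail on asymptotically the same samples. At conventional bandwidths, with the Epanechnikov or biweight kernel, failure of the increasing constraint is exponentially rarer than failure of the decreasing one. In that case we bound the exponent for the increasing constraint on both sides, but do not evaluate it.

## 2. METHODOLOGY

*2.1. Weighted kernel estimators.* Let $X_1,\ldots,X_n$ be independent, with density $f$ and distribution function $F$. Let $K$ be a probability density and put $S(u)=\int_u^\infty K$. For a probability vector $p=(p_1,\ldots,p_n)$, the weighted estimator of the hazard rate $\lambda=f/(1-F)$ is
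$$\hat\lambda(x|p)=\frac{h^{-1}\sum_i p_i\,K\{(x-X_i)/h\}}{\sum_i p_i\,S\{(x-X_i)/h\}}\,.$$

Fix $\mathcal I=[a,b]$ with $a<b$. Write $\mathcal A_\pm$ for the event that there is a vector $p$, with every $p_i>0$, for which $\hat\lambda(\cdot|p)$ is defined on $\mathcal I$ and $\pm\hat\lambda'(x|p)>0$ for all $x\in\mathcal I$. The probabilities studied by HHGG are $\pi_\pm=P(\mathcal A_\pm)$. To accommodate kernels with corners, such as the Epanechnikov, we require both one-sided derivatives to have the stated sign.

*2.2. Existence and empty intervals.* Call an interval *empty* if it contains no datum. Put $\mathcal I_+=[a,b]$ and $\mathcal I_-=[a-h,b-h]$. Let $\mathcal C_\pm$ be the event that no interval $(y,y+h)$ with $y\in\mathcal I_\pm$ is empty, and let $\mathcal H$ be the event that some $X_i>b+2h$. Define
$$q(y)=F(y+h)-F(y),\qquad \nu_\pm=n\int_{\mathcal I_\pm}f(y)\,\{1-q(y)\}^{n-1}\,dy\,.$$
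Thus $\nu_\pm$ is the expected number of data in $\mathcal I_\pm$ that are followed by an empty interval of length $h$.

## 3. THEORETICAL PROPERTIES

We begin with general kernels. Suppose that $f$ is bounded away from 0 on an open interval $\mathcal O\supset\mathcal I$, and that $h=h(n)\to0$. Suppose also that $K$ is a Lipschitz density vanishing outside $[-1,1]$, whose one-sided derivatives exist everywhere and are Riemann integrable. We refer to these assumptions as $(A_1)$.

**Theorem 3.1.** *Under $(A_1)$ there are constants $B_1,B_2,C>0$ such that, for both signs and all large $n$,*
$$1-Ch^{-1}\exp(-B_1nh)\;\le\;\pi_\pm\;\le\;\exp\{-(Ch)^{-1}\exp(-B_2nh)\}\,.\tag{3.1}$$

Remark 3.1: *Comparison with the earlier bound.* By (3.1), $1-\pi_\pm$ decays faster than every power of $n$ if and only if $nh/\log n\to\infty$. The sufficient condition in HHGG is $nh^3/\log n\to\infty$. When $h\asymp n^{-1/5}$, their bound $\exp(-Bn^{2/5})$ becomes $\exp(-Bn^{4/5})$, and the power $4/5$ cannot be raised.

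Remark 3.2: *Regularity of $K'$.* We have dropped the assumptions of HHGG that $K$ is symmetric and $nh^3\to\infty$, and have added Riemann integrability of $K'$. Some such addition is needed for their theorem too. There is a strictly increasing function whose derivative is bounded and vanishes on a dense $G_\delta$ set (Pompeiu, 1907). Take its graph between two zeros of the derivative, rescale, and reflect. This gives a symmetric, compactly supported density $K$ whose derivative has the same two properties. By Baire's theorem, for every sample there is an $x\in\mathcal I$ at which all $K'\{(x-X_i)/h\}$ vanish. There $\hat\lambda'(x|p)$ cannot be negative, so $\pi_-=0$.

Exact results require more structure. Let $(A_2)$ consist of $(A_1)$ and the following: $f$ is continuous on $\mathcal O$, and $K$ is symmetric and continuously differentiable on $[-1,1]$, with $K'<0$ on $(0,1)$.

Let $(A_3)$ consist of $(A_2)$ and the following: $f$ is Hölder continuous on $\mathcal O$; for some integer $k\ge1$, $K$ has $k+2$ continuous derivatives on $[-1,1]$ and zeros of order exactly $k$ at $\pm1$; and $K''(0)<0$. Derivatives at $\pm1$ are taken from within $[-1,1]$. The kernels proportional to $(1-u^2)^k$ qualify, and $k=1,2,3$ give the Epanechnikov, biweight and triweight.

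Put $m=\min_{\mathcal I}f$. We write $\sim$ when the ratio of two sequences tends to 1.

**Theorem 3.2.** (a) *Under $(A_2)$, for every sample,*
$$\mathcal C_+\subseteq\mathcal A_+\,,\qquad \mathcal C_-\cap\mathcal H\subseteq\mathcal A_-\subseteq\mathcal C_-\,.\tag{3.2}$$
*Moreover, $1-\pi_-\sim1-\exp(-\nu_-)$ and $1-\pi_+\le\{1+o(1)\}\{1-\exp(-\nu_+)\}$.*

(b) *Under $(A_3)$, if $nh=O(\log n)$ then $1-\pi_+\sim1-\exp(-\nu_+)$. Under $(A_3)$ alone,*
$$\pi_\pm-\exp(-\nu_\pm)\to0\,.\tag{3.3}$$
*In particular, for both signs, $\pi_\pm\to1$ if $\liminf mnh/\log n>1$, and $\pi_\pm\to0$ if $\limsup mnh/\log n<1$.*

Remark 3.3: *The critical window.* Assume $(A_3)$. Suppose also that $f$ is continuously differentiable, that its minimum on $\mathcal I$ is attained only at $b$, and that $f'(b)<0$. An exponential density with $a>0$ is an example. If $mnh=\log n-\log\log n+t$ for fixed $t$, Laplace's method gives $\nu_\pm\sim me^{-mnh}/\{h|f'(b)|\}$. Hence
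$$\pi_\pm\to\exp\{-m^2e^{-t}/|f'(b)|\}\,.$$
The limit is the same for both constraints, even when the true hazard rate satisfies only one of them.

Finally we consider bandwidths above the threshold. Define $\gamma_\pm=\gamma_\pm(n)$ by
$$1-\pi_\pm=\exp(-\gamma_\pm\,mnh)\,.$$
Let $u_K$ be the infimum of those $u\in(0,1)$ for which
$$-K'(t)/K(t)\ge K(u)/S(-u)\quad\text{for all }t\in[u,1)\,.\tag{3.4}$$
Under $(A_3)$ we have $-K'(t)/K(t)\to\infty$ as $t\uparrow1$, and so $u_K<1$.

**Theorem 3.3.** *Assume $(A_3)$, and that $nh/\log n\to\infty$.*

(a) *We have $\gamma_-\to1$, and $1\le\liminf\gamma_+\le\limsup\gamma_+\le1+u_K$.*

(b) *If $nh^{1+1/k}\to0$ then $\gamma_+\to1$.*

(c) *If $k\in\{1,2\}$ and $nh^{1+1/k}/\log n\to\infty$, then $\liminf\gamma_+\ge1+\eta_K$, where $\eta_K>0$ depends only on $K$.*

Remark 3.4: *The best constant.* By part (a), $m$ is the supremum of those $B$ for which $1-\pi_\pm=O\{h^{-1}\exp(-Bnh)\}$ holds for both signs. Parts (b) and (c) show that the two directions separate near $h=n^{-1/2}$ for the Epanechnikov kernel, and near $h=n^{-2/3}$ for the biweight. Substitution in (3.4) shows that $\limsup\gamma_+$ is at most 1.37 and 1.26, respectively. We have not determined the limit of $\gamma_+$ in case (c).

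Remark 3.5: *The restriction on $k$.* Part (c) does not extend to all $k$. We show in section A.7 that if $K$ is proportional to $(1-u^2)^k$ with $k\ge64$, then $\gamma_+\to1$ whenever $h\to0$ and $nh/\log n\to\infty$.

Remark 3.6: *Existence and accuracy.* The weights constructed below may be far from uniform. The theorems describe when the constrained problem is feasible, and make no claim about the accuracy of the resulting estimator.

## APPENDIX: *Proofs*

Below, $c$ and $C$ denote positive constants that may change from line to line, and $\delta_z$ is unit mass at $z$. An inequality involving a derivative is meant to hold for both one-sided versions.

Deterministic arguments are carried out on the scale $z_i=X_i/h$, on which $\mathcal I$ becomes $\mathcal J=[\alpha,\beta]=[a/h,b/h]$. For a finite positive measure $Q$ put
$$G=S*Q,\qquad g=K*Q=-G',\qquad r=g/G,\qquad\text{so that}\quad r'=g'/G+r^2.\tag{A.1}$$
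If $Q$ is proportional to $\sum p_i\delta_{z_i}$, then $\hat\lambda(hx|p)=r(x)/h$.

Suppose $Q$ is carried by the data, and that $G$ and $\pm r'$ are positive and bounded away from 0 on $\mathcal J$. Then $\mathcal A_\pm$ holds, since a small mass can be added at every datum. Two consequences follow for measures carried by the data.

$(R_+)$ If $\inf_{\mathcal J}g'>0$, then $\mathcal A_+$ holds. Indeed $G(\beta)=\int_\beta^\infty g>0$, and (A.1) applies.

$(R_-)$ If $\sup_{\mathcal J}g'<0$ and $\mathcal H$ holds, then $\mathcal A_-$ holds. Indeed, a large mass at a datum beyond $\beta+2$ leaves $g$ unchanged near $\mathcal J$, and makes $g^2/G$ uniformly small there.

Under $(A_1)$ we have $1-P(\mathcal H)\le e^{-cn}$. We also use the negative association of multinomial counts (Joag-Dev and Proschan, 1983). It implies that, for disjoint intervals $T_1,\ldots,T_R$,
$$P(\text{no }T_j\text{ is empty})\le\prod_j\{1-P(T_j\text{ is empty})\}\,.\tag{A.2}$$

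### A.1. Proof of Theorem 3.1

Partition the rescaled line into cells of length $\ell$. Suppose that each cell meeting $[\alpha-1,\beta+1]$ contains a datum. Select one datum $z$ from each such cell, and give it mass $\ell e^{\pm z}$. For $x\in\mathcal J$,
$$e^{\mp x}g'(x)=\ell\sum_z K'(x-z)\,e^{\mp(x-z)}.$$
This is a Riemann sum, of mesh $\ell$, for
$$\int K'(u)\,e^{\mp u}\,du=\pm\int K(u)\,e^{\mp u}\,du\,.$$
Riemann sums converge uniformly in the choice of partition and tags. So for some $\ell$ depending only on $K$ we have $\inf_{\mathcal J}(\pm g')>0$. There are $O(h^{-1})$ cells, and each is empty with probability at most $e^{-cnh}$. The lower bound in (3.1) now follows from $(R_\pm)$.

For the upper bound, note that $\mathcal I$ contains at least $c/h$ disjoint intervals of length $3h$. At least half of them have probability at most $Ch$, and each of these is empty with probability at least $(1-Ch)^n\ge e^{-2Cnh}$. If one is empty, then $\hat\lambda(\cdot|p)$ is zero or undefined near its midpoint for every $p$, and both $\mathcal A_+$ and $\mathcal A_-$ fail. Now apply (A.2). ∎

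### A.2. Proof of Theorem 3.2(a)

**Lemma A.1.** *Let $K$ satisfy $(A_2)$, let $J$ be a compact interval, and let $Z\subseteq\mathbb R$. If $(x,x+1)$ meets $Z$ for every $x\in J$, then some finitely supported measure on $Z$ has $\inf_Jg'>0$. If $(x-1,x)$ meets $Z$ for every $x\in J$, then some such measure has $\sup_Jg'<0$.*

*Proof.* In the first case, compactness provides $\eta>0$ and finitely many points of $Z$, say $R$ of them, such that each $x\in J$ has one of these points in $[x+\eta,x+1-\eta]$. Give each such point $z$ the mass $e^{tz}$, where $t>0$. Points $z>x$ contribute nonnegative terms to $g'(x)$. Hence
$$e^{-tx}g'(x)\ge e^{t\eta}\min_{[-1+\eta,\,-\eta]}K'-R\,\|K'\|_\infty\,,$$
which is positive for large $t$. The second case follows by reflection. ∎

The lemma and $(R_\pm)$ give the first two inclusions in (3.2). If $x\in\mathcal J$ and $(x-1,x)$ is empty, then every term of the right derivative $g'(x)$ is nonnegative. By (A.1), $\mathcal A_-$ then fails. This proves (3.2).

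Fix a sign and omit it from the notation. By continuity of $f$, for each $\eta>0$ and all large $n$,
$$c_\eta\,n\,e^{-(m+\eta)nh}\le\nu\le2n\,e^{-(m-\eta)nh}.\tag{A.3}$$
Thus $1-P(\mathcal H)=o\{\min(\nu,1)\}$, and it suffices to show that
$$1-P(\mathcal C)\sim1-e^{-\nu}.\tag{A.4}$$

Let $W$ be the number of data $X_i\in\mathcal I_\pm$ for which $(X_i,X_i+h)$ is empty, so that $EW=\nu$. Let $y_0$ be the left end of $\mathcal I_\pm$. The event $\mathcal C$ fails if and only if $W\ge1$ or $(y_0,y_0+h)$ is empty.

The second possibility has probability $o(\nu)$. To see this, note that $q'(y)=f(y+h)-f(y)\to0$ uniformly on $\mathcal I_\pm$. So for each fixed $T$, the function $q$ varies by $o(n^{-1})$ on $[y_0,y_0+T/n]$. Hence $\nu\ge\{m+o(1)\}\,T\,\{1-q(y_0)\}^n$, and $T$ is arbitrary.

The $j$th factorial moment of $W$ is
$$E(W)_j=(n)_j\int\Big\{1-\sum_{l=1}^jq(y_l)\Big\}^{n-j}\prod_{l=1}^jf(y_l)\,dy_l\,,\tag{A.5}$$
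the integral being over $j$-tuples in $\mathcal I_\pm$ whose members are at least $h$ apart. Since $1-q_1-q_2\le(1-q_1)(1-q_2)$ and $\sup q\to0$, we have $E(W)_2\le\{1+o(1)\}\nu^2$. Passing to subsequences, we may assume that $\nu\to\nu_0\in[0,\infty]$.

- If $\nu_0=0$, Bonferroni's inequality gives $P(W\ge1)\sim\nu$.
- If $\nu_0=\infty$, Chebyshev's inequality gives $W/\nu\to1$ in probability.
- Otherwise $nh\asymp\log n$, by (A.3). Then $n\sup q^2\to0$, and any interval of length $2h$ contributes $O(nh\,e^{-cnh})=o(1)$ to $\nu$. So (A.5) converges to $\nu_0^j$ for each $j$, and $W$ is asymptotically Poisson with mean $\nu_0$.

In each case (A.4) follows. ∎

### A.3. Obstructions to an increasing estimator

In this section $K$ satisfies $(A_3)$. In particular, $-K'(t)\ge c_0\,tK(t)$ on $[0,1)$ for some $c_0>0$. This holds near 0 because $K''(0)<0$, near 1 because $-K'/K\to\infty$, and in between by continuity.

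An empty interval bounds $r$ in both directions. Suppose that $Q$ has finite support and gives no mass to $(y,y+s)$. Atoms $z\le y$ contribute nothing to $g(y+1)$ or $G(y+1)$. So if $G(y+1)>0$,
$$r(y+1)\le\sup_{t\le1-s}K(t)/S(t)\,.\tag{A.6}$$

Next let $0<u<\min(1,s-1)$ and $M=\inf_{u\le t<1}\{-K'(t)/K(t)\}$. At $x=y+u$, only atoms $z\le y$ contribute to $g$ and $g'$. Therefore the right derivative satisfies $g'\le-Mg$, and $r'\le r(r-M)$. Consequently
$$r'(y+u)>0\quad\text{implies}\quad r(y+u)>\inf_{u\le t<1}\{-K'(t)/K(t)\}\ge c_0u\,.\tag{A.7}$$

The next lemma shows that $r$ cannot stay between two such bounds for long.

**Lemma A.2.** *For each $M>0$ there is a constant $c>0$, depending only on $K$ and $M$, with the following property. Let $Q$ have finite support, with at most $N$ atoms in $[-3,3]$, where $N\ge1$. Suppose that, on $[-4,4]$, $G>0$, $r$ is nondecreasing and $0<r\le M$. Then*
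$$r(4)-r(-4)\ge c\,r(-4)^{k+2}\,N^{-k}.$$

*Proof.* Put $\mu=r(-4)$ and $\Delta=r(4)-\mu$. We may assume that $\Delta\le\mu$, since $\mu^{k+2}N^{-k}\le M^{k+1}\mu$. Normalise $Q$ so that $G(-4)=1$. Then $e^{-8M}\le G\le1$ on $[-4,4]$, and
$$Q[-3,3]\le\int_{-4}^4g\le16\mu\,.$$

Define $v=g-\mu G=(r-\mu)G$. On $[-4,4]$ we have $0\le v\le\Delta$. As $v$ is a product of two monotone functions, its total variation there is at most $2\Delta$.

Put $\kappa=K^{(k)}(-1+)>0$. In the sense of distributions,
$$D^{k+1}v=\kappa\,\{\delta_{-1}*Q-(-1)^k\,\delta_1*Q\}+\rho\,,\tag{A.8}$$
where
$$\rho(x)=\int_{|x-z|<1}\{K^{(k+1)}+\mu K^{(k)}\}(x-z)\,Q(dz)\,.$$
Call the points $z\pm1$, for atoms $z$ of $Q$, *knots*. Away from knots, $\rho$ is the ordinary derivative $v^{(k+1)}$, and $|\rho|+|\rho'|\le C\mu$ on $[-2,2]$. We shall bound $\int_{-2}^2|\rho|$ from below and from above.

Let $\chi$ be a fixed smooth symmetric density supported in $[-1,1]$, and test (A.8) against $K*\chi$. The left side is at most $C\Delta$ in absolute value. The first term on the right gives
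$$\kappa\,\{(\chi*g)(1)-(-1)^k(\chi*g)(-1)\}\,.$$
For either parity of $k$, its absolute value is at least $\kappa\{(\chi*g)(-1)-(\chi*g)(1)\}$. For $|t|\le1$,
$$g(t-1)-g(t+1)\ge\mu\{G(t-1)-G(t+1)\}-\Delta\ge2\mu^2e^{-8M}-\Delta\,.$$
Therefore
$$\mu^2\le C\Big(\Delta+\int_{-2}^2|\rho|\Big)\,.\tag{A.9}$$

Now divide $[-2,2]$ into equal cells of length $\ell$. At most $2N$ cells have a knot in their interior, and together they contribute at most $CN\mu\ell$ to $\int|\rho|$. Let $T$ be any other cell. The mean value theorem for differences of order $k+1$ gives a point of $T$ at which $|\rho|\le C\ell^{-k-1}\operatorname{osc}_Tv$. Hence
$$\int_T|\rho|\le C\ell^{-k}\operatorname{osc}_Tv+C\mu\ell^2.$$
Summing over cells and using (A.9), we obtain
$$\mu^2\le C(1+\ell^{-k})\Delta+CN\mu\ell\,.$$
Take $\lceil C'N/\mu\rceil$ cells, with $C'\ge M$ so large that the last term is at most $\mu^2/2$. Then $\mu^2\le C(N/\mu)^k\Delta$, as required. ∎

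**Lemma A.3.** *For each $\theta\in(0,1)$ there is a constant $C_\theta$, depending only on $K$ and $\theta$, with the following property. Let $0<\epsilon<1$ and $N\ge1$, and let $L\ge C_\theta\,\epsilon^{-k-2}N^k$ be an integer. On the rescaled line, suppose that $(y,y+1+\epsilon)$ and $(y',y'+\theta)$ are empty, where $\alpha\le y$ and $y+8L\le y'\le\beta-1$. Suppose also that $[y,y+1+8L]$ contains at most $NL$ data. Then $\mathcal A_+$ fails.*

*Proof.* Suppose that $r'>0$ on $\mathcal J$ for some $Q$ carried by the data. By (A.7) with $u=\epsilon/2$, and by (A.6),
$$c_0\epsilon/2\le r\le M:=K(0)/S(1-\theta)\quad\text{on }[y+1,y'+1]\,.$$
Divide $[y+1,y+1+8L]$ into $L$ blocks of length 8. At least half of them have at most $2N$ data in their interior. By Lemma A.2, $r$ increases by at least $c\,\epsilon^{k+2}N^{-k}$ across each such block. The total increase exceeds $M$ if $C_\theta$ is large enough, which is a contradiction. ∎

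### A.4. Proof of Theorem 3.2(b)

Let $nh=O(\log n)$, and write $\nu=\nu_+$. If $nh\le c\log n$ for a sufficiently small $c$, then $\pi_+\to0$ by (3.1), and $\nu\to\infty$ by (A.3). So, passing to subsequences, we may assume that $nh\asymp\log n$.

Fix a small $\theta$, and put $\epsilon=(\log n)^{-2}$, $N=(\log n)^2$ and $L=\lceil C_\theta\epsilon^{-k-2}N^k\rceil$. Call a datum $X_i$ that is counted by $W$ *blocking* if the following four conditions hold:

(i) $X_i\le b-2n^{-1/2}$;

(ii) $(X_i,X_i+(1+\epsilon)h)$ is empty;

(iii) $[X_i,X_i+(1+8L)h]$ contains at most $NL$ data;

(iv) $[b-n^{-1/2},b-h]$ contains an empty open interval of length $\theta h$.

Since $Lh=o(n^{-1/2})$, Lemma A.3 shows that for large $n$ a blocking datum excludes $\mathcal A_+$. Let $W'$ be the number of data that are counted by $W$ but are not blocking. We claim that $EW'=o(\nu)$.

Let $\zeta$ be a Hölder exponent of $f$. On $[b-n^{-1/4},b]$ the function $q$ varies by $O(hn^{-\zeta/4})=o(n^{-1})$. The integrand defining $\nu$ is therefore constant on that interval, up to a factor $1+o(1)$. Hence the expected number of counted data violating (i) is $O(n^{-1/4}\nu)$.

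Now condition on $X_i=y\le b-2n^{-1/2}$ and on $(y,y+h)$ being empty. The other data are then independent, with a common density that is bounded near $\mathcal I$, uniformly in $y$. Condition (ii) fails with probability $O(nh\epsilon)\to0$. By Markov's inequality, (iii) fails with probability $O(nh/N)\to0$.

The interval in (iv) contains at least $n^{1/3}$ disjoint intervals of length $\theta h$. If $\theta$ is small enough, each is empty with probability at least $e^{-C\theta nh}\ge n^{-1/4}$. By (A.2), condition (iv) fails with probability at most $\exp(-n^{1/12})$. This proves the claim.

On $\mathcal A_+$ we have $W=W'$. If $\nu$ is bounded, then $P(\mathcal A_+,\,W\ge1)\le EW'=o(\nu)$. Together with section A.2, this gives $1-\pi_+\sim1-e^{-\nu}$. If $\nu\to\infty$, then $W/\nu\to1$ and $W'/\nu\to0$ in probability, so that $\pi_+\to0$. The first assertion follows by considering subsequences.

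Along any subsequence on which $nh/\log n\to\infty$, we have $\nu_\pm\to0$, and $\pi_\pm\to1$ by part (a). This completes the proof of (3.3). The threshold follows from (3.3) and (A.3). ∎

### A.5. Crossing an empty interval

Consider a closed set $Z$ whose complement is a finite union of disjoint bounded open intervals, which we call *gaps*. Designate one gap as *exceptional*, and call the others *ordinary*. Let $d(x)$ be the length of the longest ordinary gap that meets $[x-2,x+2]$, or 0 if there is none.

**Lemma A.4.** *Let $K$ satisfy $(A_3)$ with $k\in\{1,2\}$. There is an $\epsilon\in(0,\frac14)$, depending only on $K$, with the following property. Suppose that the exceptional gap has length $s\in[1,1+\epsilon]$, and that $\int d^k\le\epsilon$. Then for each compact interval $J$ there is a finite measure on $Z$ for which $\inf_JG>0$ and $\inf_Jr'>0$.*

*Proof.* Translate so that the exceptional gap is $(0,s)$. Constants in this proof depend only on $K$. Since $\int d^k\le\epsilon$, every ordinary gap has length less than 1. Define
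$$w(x)=e^{-|x|}+\epsilon^{-1}\int d(t)^k\,e^{-|x-t|}\,dt\,.$$
Then $e^{-|x|}\le w(x)\le2$, $\int w\le4$, and $w(y)\le e^{|x-y|}w(x)$. If the closure of an ordinary gap $T$ meets $[x-1,x+1]$, then $d(t)\ge|T|$ whenever $|t-x|<1$. For such a gap,
$$|T|^k\le\epsilon\,w(x)\,.\tag{A.10}$$

*Step 1: A measure that ignores the ordinary gaps.* Because $k\le2$, there are constants $c_1,C_1>0$ such that $K'(u)\ge c_1(1+u)$ for $u\le-\frac14$, and $K'(u)\ge-C_1u$ for $0\le u\le\frac34$. Put
$$\omega_1=\frac{K(3/4)}{2\|K'\|_\infty}\,,\qquad\omega_0=\omega_1\min(1,c_1/C_1)\,.$$

Let $Q$ consist of the atoms $\omega_0\delta_0$ and $\omega_1\delta_s$, together with an absolutely continuous part on $[\frac32,\infty)$. For $y\ge\frac32$ write $Q(y,\infty)=e^{-\psi(y)}$, and specify $\psi$ by
$$e^{-\psi(y)}=\tau^{-1}+4-y\quad(\tfrac32\le y\le4),\qquad\psi'(y)=\tau+\tau^2\int_4^yw\quad(y>4).$$
Here $\tau\in(0,\frac14)$ is a constant to be chosen. The function $\psi'$ is Lipschitz and takes values in $(0,1]$. The ratio $\psi''/(\tau^2w)$ lies between two positive absolute constants.

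For $x\ge3$ we have $G(x)=\int K(x-y)\,e^{-\psi(y)}\,dy$. Let $Y$ have density proportional to this integrand. Differentiating $\log G$ twice gives
$$r'(x)=E\,\psi''(Y)-\operatorname{var}\psi'(Y)\ge c\,\tau^2w(x)-C\tau^4w(x)^2.$$
Fix $\tau$ so small that the right side is at least $\frac12c\,\tau^2w(x)$.

For $x\le3$, since $Q$ has density 1 on $[\frac32,4]$,
$$g'(x)=\omega_0K'(x)+\omega_1K'(x-s)+K(x-\tfrac32)\,.$$
On $[0,\frac34]$ this is at least $-\omega_1c_1x+\omega_1c_1(1+x-s)\ge-\omega_1c_1\epsilon$. On $[\frac34,\frac94]$ it is at least $K(\frac34)-2\omega_1\|K'\|_\infty=0$. For other $x\le3$, all three terms are nonnegative.

On $[-\frac12,3]$ we also have $g\ge c$ and $\tau^{-1}\le G\le C$. By (A.1), $r'\ge c$ there if $\epsilon$ is small. Altogether,
$$r'\ge c\,w\quad\text{on }[-\tfrac12,\infty)\,.\tag{A.11}$$

*Step 2: Moving the mass onto $Z$.* Split the mass at each point of an ordinary gap between the two ends of that gap, preserving its mean. The resulting measure $\widetilde Q$ is carried by $Z\cap[0,\infty)$.

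Fix $x\ge-\frac12$, and let $\phi(y)$ be one of $S(x-y)$, $K(x-y)$ and $K'(x-y)$. The integral of $\phi$ changes by $\sum_T\int_T(\phi_T-\phi)\,dQ$, where $\phi_T$ is the linear interpolant of $\phi$ at the ends of the ordinary gap $T$. Only gaps whose closure meets $[x-1,x+1]$ contribute. These lie in $[x-2,x+2]$, where the density of $Q$ at $y$ is at most
$$e^{-\psi(y)}\le e^3\,Q(y+3,\infty)\le e^3G(x)\,.$$

For $k=1$ we have $|\phi_T-\phi|\le\operatorname{osc}_{\overline T}\phi$ on $T$. For $k=2$ the function $\phi$ is Lipschitz, and $|\phi_T-\phi|\le|T|\operatorname{osc}_T\phi'$ on $T$. In both cases $\phi^{(k-1)}$ has total variation at most $C$ on the line. By (A.10), each of $G(x)$, $g(x)$ and $g'(x)$ therefore changes by at most $C\epsilon\,w(x)G(x)$.

Moreover, $g(x)+|g'(x)|\le C\,Q[x-1,x+1]\le CG(x)$. So, by (A.1), $r'(x)$ changes by at most $C\epsilon\,w(x)$. For small $\epsilon$, (A.11) thus holds for $\widetilde Q$, with a smaller constant.

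*Step 3: The part of $J$ to the left of $-\frac12$.* For $x\le-\frac12$, the measure $\widetilde Q$ has $g'(x)\ge0$, and $(x,x+1)$ meets $Z$. Lemma A.1 provides a finitely supported measure $Q_1$ on $Z$ for which $g'$ has positive infimum on $J\cap(-\infty,-\frac12]$. For small $\eta>0$, the measure $\widetilde Q+\eta Q_1$ has the required properties on all of $J$. ∎

### A.6. Proof of Theorem 3.3

*Part (a).* Theorem 3.2(a) and (A.3) give $\gamma_-\to1$ and $\liminf\gamma_+\ge1$.

Let $u$ satisfy (3.4), and let $s>1+u$. Suppose that $(y,y+s)\subset\mathcal J$ is empty. If $r'>0$ on $\mathcal J$, then (A.7) and (A.6) give
$$r(y+u)>K(u)/S(-u)\ge r(y+1)\,,$$
a contradiction. Place the interval where $f\le m+\eta$. It is then empty with probability at least $\exp[-\{m+\eta+o(1)\}\,snh]$. Letting $\eta\downarrow0$, and taking the infimum over $s$ and $u$, we obtain $\limsup\gamma_+\le1+u_K$.

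*Part (b).* Fix $\epsilon,\theta,\eta\in(0,1)$. Choose fixed points $x_1<x_2$ in $(a,b)$ near which $f\le m+\eta$. The intervals $(x_1,x_1+(1+\epsilon)h)$ and $(x_2,x_2+\theta h)$ are both empty with probability at least
$$\exp[-(1+\epsilon+\theta)\{m+\eta+o(1)\}\,nh]\,.$$

Put $N=C'nh$ and $L=\lceil C_\theta\epsilon^{-k-2}N^k\rceil$. Then $Lh=O(n^kh^{k+1})\to0$. Condition on both intervals being empty. If $C'$ is large, Markov's inequality shows that $[x_1,x_1+(1+8L)h]$ contains at most $NL$ data with probability at least $\frac12$. In that event $\mathcal A_+$ fails, by Lemma A.3. As $\epsilon$, $\theta$ and $\eta$ are arbitrary, $\limsup\gamma_+\le1$.

*Part (c).* Let $Z$ be the union of the rescaled data and the complement of $(\alpha-2,\beta+2)$. Mass on $(-\infty,\alpha-2]$ does not affect $G$ near $\mathcal J$. On the event $\mathcal H$, mass on $[\beta+2,\infty)$ can be moved to a datum without affecting $G$ near $\mathcal J$. Hence, on $\mathcal H$, the conclusion of Lemma A.4 with $J=\mathcal J$ implies $\mathcal A_+$.

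Take $\epsilon$ from that lemma, and suppose that $\mathcal H$ holds but $\mathcal A_+$ fails. By (3.2), some gap has length $s\ge1$. Designate it as exceptional. By Lemma A.4, either $s>1+\epsilon$ or $\int d^k>\epsilon$.

Define $\ell$ by $\ell^k(\beta-\alpha+8)=\epsilon/2$, so that $\ell\asymp h^{1/k}$. We claim that the gaps longer than $\ell$ have total length at least $1+\epsilon/10$. This is clear if $s>1+\epsilon$, or if an ordinary gap has length at least 1. Otherwise, since $d$ vanishes outside $[\alpha-4,\beta+4]$,
$$\epsilon<\int d^k\le\frac\epsilon2+\sum(4+|T|)\,|T|^k\le\frac\epsilon2+5\sum|T|\,,$$
where the sums run over ordinary gaps longer than $\ell$. The claim follows.

Choose $\eta>0$ such that $(1-2\eta)(1+\epsilon/10)\ge1+\epsilon/20$, and lay down a fixed grid of cells of length $\eta\ell$. The cells lying wholly within a gap longer than $\ell$ cover at least a fraction $1-2\eta$ of it. So among the $O(h^{-2})$ cells contained in $(\alpha-2,\beta+2)$, at least
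$$R=\lceil(1+\epsilon/20)/(\eta\ell)\rceil=O(h^{-1/k})$$
are empty. A union bound over all choices of $R$ cells gives
$$1-\pi_+\le e^{-cn}+\exp\big[CR\log(1/h)-(1+\epsilon/20)\{m+o(1)\}\,nh\big]\,.$$
Since $nh^{1+1/k}/\log n\to\infty$, we have $R\log(1/h)=o(nh)$. Part (c) follows, with $\eta_K=\epsilon/20$. ∎

### A.7. Proof of the claim in Remark 3.5

Let $K(u)=c_k(1-u^2)^k$ on $[-1,1]$, with $k\ge64$. Bernoulli's inequality gives $c_k\le k^{1/2}$. We show that a single empty interval of length 1 in $\mathcal J$ excludes $\mathcal A_+$. The argument of section A.6 then gives $\limsup\gamma_+\le1$, and so $\gamma_+\to1$.

Translate the empty interval to $(0,1)$, and suppose that $r'>0$ on $[0,1]$. Let $0\le x\le\frac14$. For atoms $z\le0$ we have $K'(x-z)\le-2kx\,K(x-z)$. For atoms $z\ge1$ we have
$$S(x-z)\ge\tfrac12,\qquad K(x-z)\le c_k(2x)^k,\qquad K'(x-z)\le2kc_k(2x)^{k-1}.$$
By (A.1), therefore,
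$$0<r'(x)\le r(x)^2-2kx\,r(x)+8kc_k(2x)^{k-1}.$$

In particular, $r(0)>0$. If $r(x)=kx$ for some $x\in(0,\frac14]$, the right side equals $kx^2\{32c_k(2x)^{k-3}-k\}$, which is negative. By continuity it follows that $r(\frac14)>k/4\ge2c_k$. But (A.6) gives $r(1)\le2c_k$, a contradiction. ∎
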